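# A short proof of the convergence of the globally convexized filled function method for box constrained continuous global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhu showed that his randomized filled function algorithm, with a line search of random initial step length, converges with probability one to the global minimum of a box constrained problem having finitely many local minimal values. In this paper we give a shorter proof that needs no lemmas. Probability is used once, to see that the random draws are dense, and the rest is continuity along a single run. The distribution of the trial points plays no role. The proof also covers infinitely many local minimal values if the prefixed point of the filled function is never changed. A separate estimate gives an explicit geometric rate, without the finiteness assumption, for prefixed points chosen from the past of the run.

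**Key Words:** Box constrained global minimization, globally convexized filled function, convergence with probability one, dense sequence.

## 1 Introduction

A local minimization method applied to a nonconvex function may stop at a minimizer which is not global. The filled function method of Ge [2] leaves such a point by minimizing an auxiliary function. Globally convexized filled functions were introduced by Ge and Qin [3], and smooth ones were constructed by Lucidi and Piccialli [4].

Zhu [8] constructed a one-parameter class of these functions for box constrained problems and built a randomized algorithm on it. His main result [8, Theorem 10] is that the algorithm converges with probability one. It assumes finitely many local minimal values and a line search whose initial step length is random.

The proof in [8] has three stages. A first lemma states that the trial points hit a certain sublevel set with a common positive probability. A second lemma bounds the probability of failure by a recursion on events, and a Borel–Cantelli summation completes the proof. The general convergence theorems for random search, such as those of Solis and Wets [6] and [5, Theorem 1], also start from lower bounds on hitting probabilities.

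For Zhu's algorithm these bounds take some work. The trial points are not uniform on the box, so one must still show that the sublevel set has positive probability. Moreover, they need not be independent or identically distributed if the prefixed point is reset after each improvement, as it is in the experiments of [8]. Neither point is addressed in [8, Lemma 1].

We avoid the distribution of the trial points altogether. The numbers drawn by the algorithm are almost surely dense in their range, whatever the algorithm does with them. After the last improvement, the trial points are the images of these draws under one continuous map onto the box. So they are dense too, and since none of them improves the current minimizer, that minimizer is global.

The ingredients are classical. That dense trial points give convergence for continuous functions is a principle found in Törn and Žilinskas [7] and Žilinskas [9]. Almost sure density followed by a deterministic argument is familiar from the direct search method of Audet and Dennis [1]. What we add is the observation that in Zhu's algorithm density passes directly from the draws to the trial points, which replaces all three stages above.

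In section 2 we recall the filled functions. In section 3 we state the algorithm and prove its convergence (Theorem 1). We then give a rate (Theorem 2), which is a complement and is not used in that proof.

## 2 Globally convexized filled functions for box constrained problem

Consider the problem

$$(P)\quad \begin{cases}\min & f(x)\\ s.t. & x\in X,\end{cases}$$

where $X=\{x\in R^n: l_i\le x_i\le r_i,\ i=1,\dots,n\}$ with $l_i<r_i$, and $f$ is continuously differentiable on $X$. Let $x^*$ be a global minimizer and $f^*=f(x^*)$. For the current local minimizer $\bar x$ put

$$S_1=\{x\in X: f(x)\ge f(\bar x)\},\qquad S_2=\{x\in X: f(x)<f(\bar x)\}.$$

Choose a *prefixed point* $x_0\in S_1$. The filled functions of [8] are

$$U(x)=u(x)-w(Av(x)),$$

where $A>0$ is a large parameter and $u,v,w$ are continuously differentiable functions such that

1. $u\ge0$ on $X$, $x_0$ is the minimizer of $u$, and $(x_0-x)^T\nabla u(x)<0$ for $x\ne x_0$;
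2. $v$ and $\nabla v$ vanish on $S_1$, and $v>0$ on $S_2$;
3. $w(0)=0$, and $w(\tau)>\max_X u$ for some $\tau>0$.

On $S_1$ we have $U=u\ge 0$ and $\nabla U=\nabla u$. Hence a descent of $U$ along a segment towards $x_0$ cannot stall in $S_1$ before it reaches $x_0$. This is the basis of the line search below.

## 3 The algorithm and its asymptotic convergence

The convergence theorem concerns the algorithm of [8] with its stopping rule switched off ($N_L=+\infty$ in the notation there). It then reads as follows.

**Algorithm**

**Step 1.** Compute a local minimizer $\bar x$ of $(P)$ from a random point of $X$.

**Step 2.** Choose a prefixed point $x_0$ and form a filled function $U$ at $\bar x$.

**Step 3.** On the $k$-th visit to this step, draw $x_k$ uniformly on the boundary $\partial X$ and $t_k$ uniformly on $[0,1]$, independently of each other and of the past. Perform a line search for $U$ from $x_k$ towards $x_0$ with first trial point

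$$y_k=x_k+t_k(x_0-x_k).$$

If the search returns $x_0$, repeat Step 3.

**Step 4.** Minimize $f$ locally from the point returned, replace $\bar x$ by the result, and go to Step 2.

We keep the conventions of [8, section 5.1] on the two local procedures. The line search returns either $x_0$ or a point of $S_2$. If $y_k\in S_2$, it passes $y_k$ to Step 4, as in the proof of [8, Lemma 2] (see also Remark 1). Step 4 returns a local minimizer of $(P)$ which is no worse than its initial point. In particular, every visit to Step 4 strictly lowers $f(\bar x)$.

Let $x_k^*$ be the current minimizer just before the $k$-th draw. Either $f(y_k)\ge f(x_k^*)$, or Step 4 starts from $y_k$. In both cases

$$f(x_{k+1}^*)\le\min\{f(x_k^*),\,f(y_k)\}. \tag{1}$$

So the values $f(x_k^*)$ decrease to a limit $\ell\ge f^*$.

### 3.1 Asymptotic convergence

Case (i) of the following theorem is [8, Theorem 10].

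**Theorem 1** Suppose that

(i) problem $(P)$ has finitely many local minimal values, or

(ii) the same prefixed point is used throughout the run.

Then $P\{\lim_{k\to\infty}f(x_k^*)=f^*\}=1$. In case (i), with probability one, $x_k^*$ equals one global minimizer for all large $k$.

**Proof.** Let $Z=\partial X\times[0,1]$. An open ball of $R^{n+1}$ which meets $Z$ contains a product of a nonempty relatively open piece of a facet and an interval. So each draw $(x_k,t_k)$ falls in it with the same probability $p>0$, and the probability that all draws from a given index on miss it is $\lim_{j\to\infty}(1-p)^j=0$. There are countably many indices and countably many balls with rational center and radius. Hence, with probability one, every tail of the sequence $(x_k,t_k)$ is dense in $Z$. Fix a run with this property.

In case (i), Step 4 is visited finitely often, since each visit gives a lower local minimal value. So in both cases the prefixed point is one and the same $x_0$ from some index $K$ on. The continuous map $(x,t)\mapsto x+t(x_0-x)$ takes $Z$ onto $X$, because every point of $X$ lies on a segment from $x_0$ to the boundary. Therefore the points $y_k$, $k\ge K$, are dense in $X$. By (1), $f(y_k)\ge f(x_{k+1}^*)\ge\ell$, and by continuity $f\ge\ell$ on all of $X$. Thus $\ell=f^*$. In case (i), $x_k^*$ is constant after the last visit to Step 4, which gives the last assertion. $\square$

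The index $K$ and the final prefixed point depend on the run. This causes no difficulty, since the event of probability one was defined by the draws alone.

**Remark 1** In case (i), the density of the points $y_k$, $k\ge K$, was obtained without the rule that a trial point in $S_2$ is passed to Step 4. That rule can therefore be replaced by either of the following. Take $K$ beyond the last visit to Step 4.

(a) Assume only that a global minimizer is found whenever $f(y_k)<f_L^*$, where $f_L^*$ is the second smallest local minimal value ($+\infty$ if there is none). This is exactly the property used in [8, Lemma 2]. The set $\{x\in X: f(x)<f_L^*\}$ is nonempty and open in $X$, so some $y_k$ lies in it, and the conclusion follows.

(b) Assume that the point $x'$ returned by the line search satisfies $U(x')\le U(y_k)$. Assume also that $Av(x^*)>\tau$ whenever $\bar x$ is not global, which is the condition on $A$ in [8, Corollary 2]. Suppose that the final $\bar x$ is not global. As in [8, Theorem 7], $Av$ takes the value $\tau$ somewhere between $\bar x$ and $x^*$, and $U<0$ there. By density, $U(y_k)<0$ for some $k\ge K$. Then $U(x')<0$, so $x'\in S_2$ and Step 4 is visited again, a contradiction.

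### 3.2 Rate of convergence

The proof above gives no rate. For completeness we derive one by the usual random search argument [6], supplying the hitting probability that it needs. This makes the bound of [8, Lemma 2] explicit and requires neither (i) nor (ii).

Let $m$ be Lebesgue measure, $\sigma$ the surface measure on $\partial X$ (counting measure if $n=1$), and $L$ the length of the longest edge of $X$. For $\delta>0$ put

$$B_\delta=\{x\in X:f(x)<f^*+\delta\},\qquad p_\delta=\frac{m(B_\delta)}{L\,\sigma(\partial X)}.$$

Since $B_\delta$ is nonempty and open in $X$, we have $p_\delta>0$.

**Theorem 2** Suppose that, at each draw, the current minimizer and the prefixed point are measurable functions of the past of the run. Then for every $\delta>0$ and $k\ge1$,

$$P\{f(x_{k+1}^*)\ge f^*+\delta\}\le(1-p_\delta)^k .$$

Consequently $f(x_k^*)\to f^*$ with probability one.

**Proof.** Fix $x_0\in X$. The box is covered by the pyramids with apex $x_0$ over its facets $F$, whose heights satisfy $h_F\le L$. A pyramid with $h_F=0$ has measure zero. If $h_F>0$, the map $(x,t)\mapsto x+t(x_0-x)$ is a bijection from $F\times[0,1)$ to the pyramid without its apex, and its Jacobian has absolute value $h_F(1-t)^{n-1}\le L$. Summing over the facets gives

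$$m(B_\delta)\le L\int_{\partial X}\int_0^1 \mathbf 1_{B_\delta}\big(x+t(x_0-x)\big)\,dt\,d\sigma(x).$$

This holds for every $x_0$. So, conditionally on the past, $y_k\in B_\delta$ with probability at least $p_\delta$.

Let $E_k=\{f(x_k^*)\ge f^*+\delta\}$. By (1), $E_{k+1}\subseteq E_k\cap\{y_k\notin B_\delta\}$. Hence $P\{E_{k+1}\}\le(1-p_\delta)P\{E_k\}$, which proves the bound. The event $\{\ell\ge f^*+\delta\}$ is contained in every $E_k$, so it has probability zero. Taking $\delta=1,\frac12,\frac13,\dots$ completes the proof. $\square$

If $X$ is a cube, then $p_\delta=m(B_\delta)/(2n\,m(X))$. Thus, wherever the prefixed point lies, a trial point hits $B_\delta$ with at least $1/(2n)$ times the probability that a uniform point does.

## 4 Conclusions

With finitely many local minimal values, the convergence of Zhu's algorithm follows from three facts: the draws are almost surely dense, the prefixed point eventually stops changing, and the segments from that point to the boundary cover the box. The proof of Theorem 1 uses only the continuity of $f$ and the stated conventions on the local procedures, and it allows the prefixed point to be reset after every improvement. The distribution of the trial points enters only in Theorem 2, which gives a rate and covers a moving prefixed point together with infinitely many local minimal values.
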